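\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,enumerate}
\usepackage[textwidth=5.9in,textheight=8.4in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\def\a{\alpha}
\def\e{\epsilon}
\def\tu{\tilde{u}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\X{\mathbb{X}}
\def\A{\mathbb{A}}
\def\K{\mathbb{K}}
\def\I{\mathbf{1}}
\title{On the Average Cost Optimality Equation under Local Conditions
on Optimal Invariant Measures, with Applications to Inventory Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\textit{For Markov Decision Processes with weakly continuous transition
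probabilities, the average-cost optimality equation is usually derived from
equicontinuity and integrability conditions on the discounted relative value
functions over the whole state space. This paper shows that, if the one-step
cost is inf-compact, or $\K$-inf-compact and near-monotone, and the minimal
average cost is finite, then one state-action pair in the support of each
optimal invariant measure is enough. At that pair it suffices to have
equicontinuity, or local controllability, or transition probabilities that are
not asymptotically singular. The last two conditions do not involve value
functions. A subsequence of the discounted relative value functions then
converges at every state, its limit solves the optimality equation, and a
stationary policy attains the minimum. No integrable majorant is needed, and
pointwise boundedness serves only to make the limit finite everywhere. If the
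optimal invariant measure is unique and the local condition holds for all
sequences of discount factors, then the whole family converges. The main
theorem is stated in a form that also contains the known theorems based on
equicontinuity and lower semi-equicontinuity. It is applied to inventory
problems with nonconvex costs, either with one commodity and general demand or
with several commodities and nonsingular demand.}
\end{abstract}

\section{Introduction}

Stationary average-cost optimal policies for Markov Decision Processes (MDPs)
can be constructed by letting the discount factor $\a$ tend to $1$. For weakly
continuous transition probabilities, Sch\"al~\cite{Sch} and Feinberg et
al.~\cite{FKZ12} showed that pointwise boundedness of the discounted relative
value functions $u_\a$ leads to the average-cost optimality inequality (ACOI).
An example of Cavazos-Cadena~\cite{CC} shows that the average-cost optimality
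equation (ACOE) needs more. Feinberg and Liang~\cite[Theorem 3.2]{FL} added two
hypotheses: a sequence $\{u_{\a_n}\}$ is equicontinuous at every state, and it
has a majorant that is integrable under every transition probability. They
concluded that a subsequence converges, that the limit solves the ACOE, and
that a stationary policy attains the minimum. The present paper obtains these
conclusions under weaker hypotheses. When the cost is near-monotone, for
example inf-compact, the majorant is removed, and equicontinuity is needed at
only one point in the support of each optimal invariant measure. At that point
it can be replaced with either of two local conditions on the data of the model.

The theorem of Feinberg and Liang has counterparts for setwise continuous
transition probabilities in Hern\'andez-Lerma and
Lasserre~\cite[Section 5.5]{HL} and for countable state spaces in
Sennott~\cite[Section 7.4]{Sen}. Feinberg et al.~\cite[Section 7]{FKL} relaxed
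its two hypotheses to lower semi-equicontinuity, pointwise convergence, and
asymptotic uniform integrability, all three on the whole state space. This is
the closest earlier result, and Theorem~\ref{thm:main} contains it. Further
sufficient conditions in this line are given in Feinberg et al.~\cite{FKP}.

Another group of results relies on recurrence. Ja\'skiewicz and
Nowak~\cite{JN} and Vega-Amaya~\cite{VA} impose stability conditions uniformly
over policies, and Costa and Dufour~\cite{CD} use positive Harris recurrence.
Arapostathis and Borkar~\cite{AB} treat near-monotone costs for strong Feller
transition probabilities with a small set. Setwise continuity at a single pair,
or a minorization near that pair, implies condition (c) of
Definition~\ref{def:reg} there. We assume no drift or irreducibility condition,
and an optimal policy may have several recurrent classes.

Several ideas in the proofs come from elsewhere. Sennott~\cite[Section 7.4]{Sen}
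turns the ACOI into an equality by following an optimal policy until it enters
a suitable set. The principle that minimizing measures govern the vanishing
discount limit belongs to weak KAM theory; see Davini et al.~\cite{DFIZ}. The
compactification in Lemma~\ref{lm:time} follows the convex analytic treatment
of near-monotone costs in \cite[Theorem 2.1]{AB}. The decomposition
\eqref{eq:kernels} is a state-dependent form of the splitting of
Nummelin~\cite{Num}.

Section~\ref{sec:model} introduces the model and lists the known facts that are
used. Section~\ref{sec:acoe} proves the main theorem and a theorem on the
convergence of the whole family $\{u_\a\}$. It ends with two examples in which
the local condition fails and the ACOE, with the minimum attained, has no
real-valued solution. Section~\ref{sec:inv} establishes the ACOE for inventory
problems without the convexity or quasiconvexity assumed in \cite{FL,FL2}.

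\section{Model definition}\label{sec:model}

The state space $\X$ and the action space $\A$ are Borel subsets of Polish
spaces. The one-step cost is $c:\X\times\A\to\R\cup\{+\infty\}$, and $q$ is the
transition probability. We write $p=(x,a)$ for a state-action pair and
$q_p:=q(\cdot|p)$. For finite measures $\nu$ and $\nu'$, we write $\nu f$ for
$\int f\,d\nu$, $|\nu|$ for the total mass, and $\nu\wedge\nu'$ for the largest
measure dominated by both.

\begin{assumption}[\textbf{W*}]
(i) The function $c$ is bounded below and $\K$-inf-compact, that is, the set
$\{p\in B\times\A: c(p)\le t\}$ is compact for all compact $B\subseteq\X$ and
all $t\in\R$. (ii) The function $p\mapsto q_pf$ is continuous for each bounded
continuous $f:\X\to\R$.
\end{assumption}

By (i), $c$ is lower semicontinuous. Also, if $y_n\to x$ and the numbers
$c(y_n,b_n)$ are bounded, then $\{b_n\}$ has a limit point in $\A$. After
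adding a constant to $c$, we assume throughout that $c\ge0$.

Policies $\pi$ may be randomized and history-dependent. A stationary policy is
a Borel mapping $\phi:\X\to\A$. For $\a\in[0,1)$, let
\[
v_\a(x):=\inf_\pi\E_x^\pi\sum_{t=0}^\infty\a^tc(x_t,a_t),\qquad
w^\pi(x):=\limsup_{J\to\infty}\frac1J\,\E^\pi_x\sum_{t=0}^{J-1}c(x_t,a_t),
\]
\[
w:=\inf_{x,\pi}w^\pi(x),\qquad m_\a:=\inf_xv_\a(x),\qquad
u_\a:=v_\a-m_\a,\qquad w_\a:=(1-\a)m_\a.
\]

\begin{assumption}[\textbf{B}]
(i) $w<+\infty$. (ii) $\sup_{\a\in[0,1)}u_\a(x)<+\infty$ for each $x\in\X$.
\end{assumption}

With a sequence $\a_n\uparrow1$ we associate the function
\begin{equation}\label{eq:tu}
\tu(x):=\liminf_{n\to\infty,\ y\to x}u_{\a_n}(y)\in[0,+\infty],\qquad x\in\X.
\end{equation}
A probability measure $\mu$ on $\X\times\A$ is called \emph{invariant} if
$\mu(B\times\A)=\int q_p(B)\mu(dp)$ for all Borel $B\subseteq\X$. An invariant
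measure is called \emph{optimal} if $\mu c=w$.

We use four known facts.
\begin{enumerate}[(F1)]
\item Under Assumptions (\textbf{W*}) and (\textbf{B})(i), $m_\a<+\infty$ and
$\limsup_{\a\uparrow1}w_\a\le w$ \cite[Lemma 1.2]{Sch}. The function $v_\a$ is
lower semicontinuous and satisfies the discounted optimality equation
\cite[Theorem 2]{FKZ12}, which we write as
\begin{equation}\label{eq:dcoe}
u_\a(x)=\min_{a\in\A}Q_\a(x,a),\qquad Q_\a(p):=c(p)+\a\,q_pu_\a-w_\a.
\end{equation}
\item If $f:\X\times\A\to\R\cup\{+\infty\}$ is $\K$-inf-compact, then
$\min_af(\cdot,a)$ is lower semicontinuous, and a Borel mapping $\X\to\A$
attains the minimum \cite{FKZ13}.
\item If finite measures $\nu_n$ converge weakly to a finite measure $\nu$ and
$f_n\ge0$ are Borel functions, then
$\liminf_n\nu_nf_n\ge\int\liminf_{n\to\infty,\,y\to x}f_n(y)\,\nu(dx)$
\cite[Theorem 2.8]{FKL}.
\item Each sequence of extended real-valued functions on a separable metric
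space has a subsequence $\{f_n\}$ that $\Gamma$-converges to a lower
semicontinuous function $f$ \cite[Chapter 8]{DM}. This means that
$\liminf_nf_n(p_n)\ge f(p)$ whenever $p_n\to p$, and that each $p$ has a
\emph{recovery sequence} $p_n\to p$ with $f_n(p_n)\to f(p)$. Further
subsequences have the same $\Gamma$-limit.
\end{enumerate}

\section{Average cost optimality equation}\label{sec:acoe}

Following \cite{FKL}, we call a sequence of functions
$f_n:\X\to[0,+\infty]$ \emph{lower semi-equicontinuous at $x$} if, for each
$\e>0$, there is a neighborhood of $x$ such that $f_n(x)\le f_n(y)+\e$ for all
$y$ in it and all $n$. The sequence is \emph{equicontinuous at $x$} if the
neighborhood can be chosen so that also $f_n(y)\le f_n(x)+\e$. It is
\emph{asymptotically uniformly integrable} with respect to $\nu$ if
$\lim_{t\to\infty}\limsup_n\nu(f_n\I_{\{f_n\ge t\}})=0$.

\begin{definition}\label{def:reg}
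Let $\a_n\uparrow1$. A pair $p_0=(z,a_0)$ is called regular if at least one of
the following conditions holds.
\begin{enumerate}[(a)]
\item The sequence $\{u_{\a_n}\}$ is equicontinuous at $z$.
\item For each $\e>0$ there is a neighborhood $V$ of $p_0$ such that, for all
$(x,a),(y,b)\in V$, some $b'\in\A$ satisfies $q(\cdot|x,b')=q(\cdot|y,b)$ and
$c(x,b')\le c(y,b)+\e$.
\item $\limsup_{p\to p_0}\sup_B|q_p(B)-q_{p_0}(B)|<1$ or, equivalently,
$\liminf_{p\to p_0}|q_p\wedge q_{p_0}|>0$.
\end{enumerate}
\end{definition}

Condition (b) is a form of local controllability. Condition (c) excludes only
the largest possible discontinuity in total variation. It holds whenever there
is a nonzero measure $\nu\le q_{p_0}$ with
$\liminf_{p\to p_0}q_p(B)\ge\nu(B)$ for all Borel $B$. Indeed, if (c) fails,
there are $p_j\to p_0$ and sets $B_j$ with $q_{p_j}(B_j)\to0$ and
$\sum_jq_{p_0}(\X\setminus B_j)<|\nu|$. Then $B:=\bigcap_jB_j$ satisfies
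$\nu(B)>0$ and $q_{p_j}(B)\to0$. In particular, (c) follows from setwise
continuity at $p_0$, and also from a minorization near $p_0$.

The next assumption requires a few regular pairs in the part of the state space
where the cost is near-monotone. Outside this part it retains conditions of the
type used in \cite{FKL}.

\begin{assumption}[\textbf{R}]
For the given sequence $\a_n\uparrow1$, there is a closed set $F\subseteq\X$,
possibly empty, with the following properties.
\begin{enumerate}[(i)]
\item The set $\{p\in F\times\A:c(p)\le w+\eta\}$ is compact for some $\eta>0$.
\item Each optimal invariant measure concentrated on $F\times\A$ has a regular
pair in its support.
\item The sequence $\{u_{\a_n}\}$ is lower semi-equicontinuous at each
$x\notin F$. The sequence $\{u_{\a_n}\I_{\X\setminus F}\}$ is asymptotically
uniformly integrable with respect to each $q_p$, $p\in\X\times\A$. For some
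constant $C$, $q_p(u_{\a_n}\I_{\X\setminus F})\le C(1+c(p))$ for all
$p\in F\times\A$ and all $n$.
\end{enumerate}
\end{assumption}

We call $c$ \emph{near-monotone} if (i) holds with $F=\X$. This is the case if
$w<+\infty$ and $c$ is inf-compact, that is, all its level sets
$\{c\le t\}$, $t\in\R$, are compact.

\begin{theorem}\label{thm:main}
Let Assumptions (\textbf{W*}) and (\textbf{B})(i) hold, and let a sequence
$\a_n\uparrow1$ satisfy Assumption (\textbf{R}). Then it has a subsequence,
again denoted by $\{\a_n\}$, for which the function $\tu$ in \eqref{eq:tu} has
the following properties.
\begin{enumerate}[(i)]
\item $u_{\a_n}(x)\to\tu(x)\in[0,+\infty]$ for all $x\in\X$. The function
$\tu$ is lower semicontinuous, and it is continuous at each state where
$\{u_{\a_n}\}$ is equicontinuous.
\item There is a stationary policy $\phi$ such that, for all $x\in\X$,
\begin{equation}\label{eq:acoe}
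\begin{split}
w+\tu(x)&=c(x,\phi(x))+\int_\X\tu(y)q(dy|x,\phi(x))\\
&=\min_{a\in\A}\Big[c(x,a)+\int_\X\tu(y)q(dy|x,a)\Big].
\end{split}
\end{equation}
Moreover, $w^\phi(x)=w$ whenever $\tu(x)<+\infty$. Under Assumption
(\textbf{B})(ii), $\tu$ is real-valued and $\phi$ is average-cost optimal for
every initial state.
\item If $F=\X$, then $\min_x\tu(x)=0$ and, for each $\e>0$, the inequality
$u_{\a_n}\le(1+\e)\tu+\e$ holds on $\X$ for all sufficiently large $n$.
\end{enumerate}
\end{theorem}

For $F=\emptyset$, Assumption (\textbf{R}) consists of lower
semi-equicontinuity and asymptotic uniform integrability. Hence
Theorem~\ref{thm:main} contains \cite[Theorem 3.2]{FL} and its extension for
weakly continuous transition probabilities in \cite[Section 7]{FKL}. For
$F=\X$, condition (\textbf{R})(iii) is void, and we obtain the following
statement.

\begin{corollary}\label{cor:nm}
Let Assumptions (\textbf{W*}) and (\textbf{B})(i) hold, let $c$ be
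near-monotone, and let $\a_n\uparrow1$. If each optimal invariant measure has a
regular pair in its support, then all the conclusions of
Theorem~\ref{thm:main} hold. If these pairs satisfy (b) or (c), this is true
for every sequence $\a_n\uparrow1$, with no hypothesis on the functions $u_\a$.
\end{corollary}

The hypotheses are strictly weaker than those in \cite{FL,FKL}. For instance,
let $\X=[0,\infty)$, $\A=\{0,1\}$, and $c(x,a)=\lceil x\rceil$. Let action $0$
lead to state $0$ and action $1$ to a fixed distribution with infinite mean.
Every pair satisfies (c), while the functions $u_\a(x)=\lceil x\rceil$ are
neither continuous nor integrable under action $1$.

When the optimal invariant measure is unique, subsequences are unnecessary.

\begin{theorem}\label{thm:conv}
Let Assumptions (\textbf{W*}) and (\textbf{B})(i) hold, and let $c$ be
near-monotone. Suppose that there is exactly one optimal invariant measure, and
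that its support contains a pair satisfying (b), or (c), or (a) for every
sequence $\a_n\uparrow1$. Then $\lim_{\a\uparrow1}u_\a(x)$ exists in
$[0,+\infty]$ for each $x\in\X$, and the limit satisfies \eqref{eq:acoe} with
some stationary policy.
\end{theorem}

The proofs rest on four lemmas. Lemma~\ref{lm:limit} selects a policy $\phi$
whose state-action pairs are limits of nearly optimal pairs of the discounted
problems. Lemmas~\ref{lm:time} and \ref{lm:split} show that, unless it leaves
$F$, this policy reaches neighborhoods of regular pairs in finite expected
time. This reduces the estimation of $u_{\a_n}-\tu$ to these neighborhoods.
There the estimate is immediate under (a) or (b), and Lemma~\ref{lm:slack}
handles (c). Assumptions (\textbf{W*}) and (\textbf{B})(i) are in force in all
four lemmas.

By (F1) and (F4), we may pass to a subsequence such that
\begin{equation}\label{eq:sub}
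w_{\a_n}\to w_0\in[0,w]\qquad\text{and}\qquad
Q_{\a_n}\ \Gamma\text{-converges to a function }Q.
\end{equation}
We shall prove Theorem~\ref{thm:main} for every such subsequence. Write
$u_n,w_n,Q_n$ for $u_{\a_n},w_{\a_n},Q_{\a_n}$, $n\ge1$. Let $u:=\tu$ and
$X_0:=\{x:u(x)<+\infty\}$.

\begin{lemma}\label{lm:limit}
\begin{enumerate}[(i)]
\item The function $u$ is lower semicontinuous, and there is a stationary
policy $\phi$ with $u(x)=\min_aQ(x,a)=Q(x,\phi(x))$ for all $x$. For each $x$
there are $y_n\to x$ with $u_n(y_n)\to u(x)$.
\item If $X_0\ne\emptyset$, then $w_n\to w$, every invariant measure $\mu$
satisfies $\mu c\ge w$, $w^\phi=w$ on $X_0$, and
\begin{equation}\label{eq:acoi}
w+u(x)\ge c(x,\phi(x))+q_{(x,\phi(x))}u,\qquad x\in\X.
\end{equation}
\item If $c$ is near-monotone, then $\min_xu(x)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By (F3) and the lower semicontinuity of $c$,
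\begin{equation}\label{eq:Qlow}
Q(p)\ge c(p)+q_pu-w_0.
\end{equation}
Since $Q$ is lower semicontinuous and $Q\ge c-w_0$, it is $\K$-inf-compact. By
(F2), some stationary policy $\phi$ attains $\min_aQ(\cdot,a)$, and this
minimum is lower semicontinuous.

If $(y_n,b_n)$ is a recovery sequence for $(x,\phi(x))$, then \eqref{eq:dcoe}
gives
\[
u(x)\le\liminf_nu_n(y_n)\le\limsup_nu_n(y_n)\le Q(x,\phi(x)).
\]
Conversely, let $u(x)<+\infty$. Choose $n_j\to\infty$ and $z_j\to x$ with
$u_{n_j}(z_j)\to u(x)$, and let $a_j$ minimize $Q_{n_j}(z_j,\cdot)$. The
numbers $c(z_j,a_j)\le u_{n_j}(z_j)+w_{n_j}$ are eventually bounded. So
$\{a_j\}$ has a limit point $a$, and $Q(x,a)\le u(x)$.

(ii) By (i) and \eqref{eq:Qlow}, inequality \eqref{eq:acoi} holds with $w_0$ in
place of $w$. Iterating it and using $u\ge0$, we get $w^\phi\le w_0$ on $X_0$.
Hence $w_0=w$ and $w^\phi=w$ on $X_0$. An invariant measure $\mu$ disintegrates
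into an initial distribution and a randomized stationary policy, whose expected
discounted cost is $\mu c/(1-\a_n)$. Thus $\mu c\ge w_n\to w$.

(iii) Choose $z_n$ with $u_n(z_n)<1/n$, and let $a_n$ minimize
$Q_n(z_n,\cdot)$. Then $c(z_n,a_n)\le w_n+1/n\le w+\eta$ for large $n$. So
$\{z_n\}$ has a limit point $z$, and $u(z)=0$.
\end{proof}

\begin{lemma}\label{lm:time}
Let $X_0\neq\emptyset$, and let a closed set $F$ satisfy (\textbf{R})(i). Let
$V_1,V_2,\ldots$ be open subsets of $\X\times\A$ such that
$\mu(\bigcup_iV_i)>0$ for each optimal invariant measure $\mu$ concentrated on
$F\times\A$. Then there is a positive integer $k$ such that
\begin{equation}\label{eq:time}
|m|\le k\big[m(c-w)+k\,m(V_1\cup\dots\cup V_k)+k\big]
\end{equation}
for every finite measure $m$ on $F\times\A$ that satisfies
\begin{equation}\label{eq:almost}
\Big|\int\big(f(x)-q_{(x,a)}f\big)\,m(dx,da)\Big|\le2\sup|f|
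\end{equation}
for all bounded continuous $f:\X\to\R$.
\end{lemma}

\begin{proof}
Suppose that for each $k$ some $m_k$ satisfies \eqref{eq:almost} and violates
\eqref{eq:time}. Then $m_k\ne0$, and $\mu_k:=m_k/|m_k|$ satisfies
\[
\mu_kc+k\mu_k(V_1\cup\dots\cup V_k)+k/|m_k|<w+1/k.
\]
Therefore $\limsup_k\mu_kc\le w$, $|m_k|\to\infty$, and $\mu_k(V_i)\to0$ for
each $i$.

Embed $\X$ and $\A$ homeomorphically as Borel subsets of compact metric spaces
$\X^*$ and $\A^*$. Along a subsequence, $\mu_k$ converges weakly to a
probability measure $\mu^*$ on $\X^*\times\A^*$. Let $\mu$ be its restriction
to $F\times\A$. Let $c^*$ be the lower semicontinuous envelope on
$\X^*\times\A^*$ of the function equal to $c$ on $F\times\A$ and to $+\infty$
elsewhere. Then $\mu^*c^*\le w$, and $c^*$ has three properties:
\begin{itemize}
\item $c^*=c$ on $F\times\A$, because $c$ is lower semicontinuous;
\item $c^*\ge w+\eta$ outside $F\times\A$, by (\textbf{R})(i);
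\item $c^*=+\infty$ on $(\X\times\A^*)\setminus(F\times\A)$, because $F$ is
closed and $c$ is $\K$-inf-compact.
\end{itemize}
The last property gives $\mu^*(B\times\A^*)=\mu(B\times\A)$ for Borel
$B\subseteq\X$.

Let $f\ge0$ be continuous on $\X^*$. Extend the continuous function
$p\mapsto q_pf$ by $+\infty$ outside $\X\times\A$. The lower semicontinuous
envelope of this extension is nonnegative and equals $q_pf$ on $\X\times\A$.
Together with \eqref{eq:almost}, this yields
\[
\int q_pf\,\mu(dp)\le\liminf_k\int q_pf\,\mu_k(dp)=\int f(x)\,\mu^*(dx,da).
\]
Hence $\int q_p(B)\mu(dp)\le\mu^*(B\times\A^*)=\mu(B\times\A)$ for Borel
$B\subseteq\X$. Both sides equal $|\mu|$ when $B=\X$, so equality holds for all
$B$. Thus $\mu$ is zero or a multiple of an invariant measure, and
$\mu(c-w)\ge0$ by Lemma~\ref{lm:limit}(ii). Now
\[
0\ge\mu^*(c^*-w)\ge\mu(c-w)+\eta(1-|\mu|)
\]
shows that $\mu=\mu^*$ is an optimal invariant measure concentrated on
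$F\times\A$. Each $V_i$ is the trace of an open subset of $\X^*\times\A^*$, so
$\mu(V_i)\le\liminf_k\mu_k(V_i)=0$. This contradicts the hypothesis.
\end{proof}

We now decompose the Markov chain defined by $\phi$. Let $X_0\ne\emptyset$, let
Assumption (\textbf{R}) hold, and fix $\e>0$. If a pair satisfies (a) or (b),
then \eqref{eq:dcoe} shows that all its sufficiently small open neighborhoods
$V$ have the property
\begin{equation}\label{eq:first}
u_n(x)\le\inf_VQ_n+\e\qquad\text{for all }(x,a)\in V\text{ and all }n.
\end{equation}
Indeed, for $(y,b)\in V$ we have $u_n(x)\le u_n(y)+\e\le Q_n(y,b)+\e$ under
(a), and $u_n(x)\le Q_n(x,b')\le Q_n(y,b)+\e$ under (b). Since $V$ is open,
recovery sequences give
\begin{equation}\label{eq:infV}
\limsup_n\,\inf_VQ_n\le\inf_VQ.
\end{equation}

Assign an open neighborhood to each regular pair $p_0$. It is either of the
\emph{first kind}, satisfying \eqref{eq:first}, or of the \emph{second kind},
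on which $|q_p\wedge q_{p_0}|$ is bounded away from zero. By the Lindel\"of
property, countably many of these neighborhoods $V_1,V_2,\ldots$ have the same
union as all of them; a finite list is completed with empty sets. By
(\textbf{R})(ii), Lemma~\ref{lm:time} applies and provides an integer $k$. Let
$V'$ and $V''$ be the unions of the sets of the first and of the second kind
among $V_1,\dots,V_k$.

Let $\lambda_0$ be the sum of the finitely many measures $q_{p_0}$ attached to
the sets forming $V''$; it is zero if there are none. Choose $\delta\in(0,1]$
such that $|q_p\wedge\lambda_0|\ge2\delta$ for all $p\in V''$. Choose
$M<+\infty$ with $\lambda_0(\{M<u<+\infty\})\le\delta$, and let $\lambda$ be
the restriction of $\lambda_0$ to $\{u\le M\}$. Then, for any measure $\nu$,
\begin{equation}\label{eq:trim}
\nu\le\lambda_0\ \text{ and }\ \nu(X_0)\ge2\delta
\quad\Longrightarrow\quad\nu(\{u\le M\})\ge\delta.
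\end{equation}

For $x\in X_0$, let $P(x,\cdot):=q(\cdot|x,\phi(x))$ and
$c_\phi(x):=c(x,\phi(x))$. By \eqref{eq:acoi}, $P$ is a stochastic kernel on
$X_0$, $P^tu\le u+tw$, and the slack
\[
s:=w+u-c_\phi-Pu
\]
is finite and nonnegative on $X_0$. Partition $X_0$ into the sets
\[
Z:=X_0\setminus F,\qquad S:=\{x\in X_0\cap F:(x,\phi(x))\in V'\},\qquad
Y:=X_0\setminus(S\cup Z),
\]
and let $N:=\{x\in Y:(x,\phi(x))\in V''\}$. Define kernels on $X_0$ by
\begin{equation}\label{eq:kernels}
\begin{aligned}
\Lambda(x,\cdot)&:=\I_N(x)\,\big(P(x,\cdot)\wedge\lambda\big),\quad&
T(x,B)&:=\I_Y(x)\,(P-\Lambda)(x,B\cap Y),\\
Gf&:=\sum_{t=0}^\infty T^t(\I_Yf),& K&:=G\Lambda.
\end{aligned}
\end{equation}
Here $\Lambda$ is measurable in $x$ because, on a countably generated
$\sigma$-field, Radon--Nikodym derivatives of kernels have jointly measurable
versions. By \eqref{eq:trim},
\begin{equation}\label{eq:Lmass}
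\delta\I_N\le\Lambda1\le\I_N.
\end{equation}
The kernel $T$ describes the chain killed when it leaves $Y$ or makes a
transition according to $\Lambda$.

\begin{lemma}\label{lm:split}
\begin{enumerate}[(i)]
\item $K1\le1$, $K(x,\cdot)\le\lambda/\delta$ for all $x\in X_0$, and
$G(1+c_\phi+s)\le C_1(1+u)$ for some constant $C_1$.
\item For each $\a\in[0,1)$ and $\ell\in\R$, the function $H:=u_\a-u-\ell$ is
bounded above on $X_0$ and satisfies
\begin{align}
H&\le|w-w_\a|-s+PH&&\text{on }X_0,\label{eq:onestep}\\
H&\le|w-w_\a|\,G1+GP(\I_{S\cup Z}H^+)+KH^+-Gs&&\text{on }Y.\label{eq:manystep}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The kernels $G$ and $K$ vanish outside $Y$. Fix $x\in Y$ and let
$G_J:=\sum_{t<J}T^t$. The measure $G_J(x,\cdot)$ is concentrated on $Y$. For
bounded Borel $f$,
\[
G_J(f-Pf)(x)=f(x)-\big[T^J+G_J(P-T)\big]f(x).
\]
Taking $f=1$, we see that the nonnegative measure
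$[T^J+G_J(P-T)](x,\cdot)$ has mass $1$. Hence the image $m$ of $G_J(x,\cdot)$
under $y\mapsto(y,\phi(y))$ satisfies \eqref{eq:almost}. Since
$\Lambda\le P-T$, we also have $G_J\Lambda1(x)\le1$. By \eqref{eq:Lmass},
$G_J\I_N(x)\le1/\delta$. These two bounds give the assertions about $K$.

Next, $c_\phi+s-w=u-Pu\le u-Tu$, and summation gives
\begin{equation}\label{eq:tele}
G_J(c_\phi+s-w)(x)\le u(x).
\end{equation}
Thus $m(c-w)\le u(x)$. Also, $m(V'\cup V'')=G_J\I_N(x)\le1/\delta$. By
\eqref{eq:time}, $G_J1(x)\le k[u(x)+k/\delta+k]$. We combine this with
\eqref{eq:tele} and let $J\to\infty$.

(ii) Iterating $c_\phi+\a Pu\le w+u$ gives $u_\a\le v_\a\le u+w/(1-\a)$ on
$X_0$. So $H$ is bounded above. Since $H\ge-u-\ell$, all the integrals below
are finite. By \eqref{eq:dcoe},
\[
u_\a+w_\a\le c_\phi+Pu_\a=w+u-s+P(u_\a-u),
\]
which implies \eqref{eq:onestep}. On $Y$,
\[
PH=TH+\Lambda H+(P-\Lambda)(\I_{S\cup Z}H)
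\le TH+\Lambda H^++P(\I_{S\cup Z}H^+).
\]
Substitute this into \eqref{eq:onestep} and iterate $J$ times. The remainder
satisfies $T^JH\le(\sup H^+)\,T^J1\to0$, because $G1<+\infty$. This proves
\eqref{eq:manystep}.
\end{proof}

The last lemma shows that, near a pair satisfying (c), an excess of $u_n$ over
$u$ at the next state creates slack in the ACOI. Let
$\kappa:=\delta^2/(1+|\lambda|)\in(0,1]$.

\begin{lemma}\label{lm:slack}
Suppose that, along a subsequence, Borel functions $f_n:X_0\to[0,1]$ converge
weakly in $L^2(\lambda)$ to $f:X_0\to[0,1]$, and that
$\gamma_nf_n\le(u_n-u)^+$ with constants $\gamma_n\to\gamma\in(0,+\infty]$.
Then, with the convention $s/\infty=0$,
\[
s(x)/\gamma+\Lambda(1-f)(x)\ge\kappa,\qquad x\in N.
\]
\end{lemma}

\begin{proof}
Let $x\in N$ and $p:=(x,\phi(x))$, and let $\{p_n\}$ be a recovery sequence for
$p$. Then $Q_n(p_n)\to u(x)$, and $p_n\in V''$ for large $n$. Write
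$q_{p_n}\wedge\lambda_0=g_n\lambda_0$ with $0\le g_n\le1$. Along a further
subsequence, $g_n\to g$ weakly in $L^2(\lambda_0)$, where $0\le g\le1$ and
$\lambda_0g\ge2\delta$. Testing the inequality $g_n\lambda_0\le q_{p_n}$ on
nonnegative bounded continuous functions gives $g\lambda_0\le q_p$. Since
$q_p(X_0)=1$, \eqref{eq:trim} implies
\begin{equation}\label{eq:g}
\lambda g\ge\delta\qquad\text{and}\qquad
g\lambda\le q_p\wedge\lambda=\Lambda(x,\cdot).
\end{equation}

The nonnegative measures $q_{p_n}-g_n\lambda$ converge weakly to
$q_p-g\lambda$. By (F3),
\[
\liminf_n\,(q_{p_n}-g_n\lambda)u_n\ge q_pu-\lambda(gu).
\]
Since $u\le M$ $\lambda$-almost everywhere and $\liminf_nu_n\ge u$, we have
$\lambda(g_nu)\to\lambda(gu)$ and $\lambda\big((u-u_n)^+\big)\to0$. Therefore
\[
\lambda(g_nu_n)\ge\lambda(gu)+\gamma_n\lambda(f_ng_n)+o(1).
\]
Adding the last two inequalities, we obtain
\[
u(x)=\lim_nQ_n(p_n)\ge c(p)+q_pu-w+\liminf_n\gamma_n\lambda(f_ng_n).
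\]
Hence $\liminf_n\lambda(f_ng_n)\le s(x)/\gamma$. On the other hand,
$f_ng_n\ge g_ng-(1-f_n)g$, because all three functions take values in $[0,1]$.
By \eqref{eq:g} and the Cauchy--Schwarz inequality,
\[
\liminf_n\lambda(f_ng_n)\ge\lambda(g^2)-\lambda\big((1-f)g\big)
\ge\kappa-\Lambda(1-f)(x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider a subsequence satisfying \eqref{eq:sub}. By \eqref{eq:tu},
$\liminf_nu_n\ge u$, so $u_n\to u$ outside $X_0$. If $X_0=\emptyset$, then (i)
and (ii) are trivial, and $F\ne\X$ by Lemma~\ref{lm:limit}(iii). Let
$X_0\ne\emptyset$, fix $\e>0$, and use the decomposition above. On $X_0$ put
$\Delta_n:=u_n-u$ and $H_n:=\Delta_n-\e$.

\emph{Step 1: the sets $S$ and $Z$.} If $x\in S$, then $(x,\phi(x))$ belongs to
a set $V_i$, $i\le k$, of the first kind. Thus $-w\le\inf_{V_i}Q\le u(x)$, and
\eqref{eq:first} gives $H_n(x)\le\inf_{V_i}Q_n-\inf_{V_i}Q$. By
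\eqref{eq:infV},
\[
\theta_n:=\sup_SH_n^+\to0,
\]
where $\theta_n=0$ if $S=\emptyset$. Each $\theta_n$ is finite by
Lemma~\ref{lm:split}(ii).

If $x\in Z$, take $y_n\to x$ as in Lemma~\ref{lm:limit}(i). Lower
semi-equicontinuity gives $\limsup_nu_n(x)\le\lim_nu_n(y_n)=u(x)$. So
$\Delta_n^+\to0$ on $Z$. Since $\Delta_n^+\le u_n$, (\textbf{R})(iii) implies
\begin{equation}\label{eq:en}
e_n(p):=q_p(\I_Z\Delta_n^+)\to0\ \text{ for all }p,\qquad
e_n\le C(1+c)\ \text{ on }F\times\A.
\end{equation}

\emph{Step 2: reduction to the kernel $K$.} Define
\[
\beta_n:=G\big(|w-w_n|+\theta_n+e_n(\cdot,\phi(\cdot))\big)+\I_{S\cup Z}H_n^+.
\]
By \eqref{eq:manystep},
\begin{equation}\label{eq:red}
H_n^+\le\beta_n+(KH_n^+-Gs)^+\qquad\text{on }X_0.
\end{equation}
Step 1, Lemma~\ref{lm:split}(i), and dominated convergence show that
$\beta_n\to0$ pointwise. In addition, $\beta_n\le C_2(1+u)$ on $X_0\cap F$ for
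some constant $C_2$, and $\beta_n\le\Delta_n^+$ on $Z$. The measure $\lambda$
is concentrated on $\{u\le M\}$ and is dominated by a finite sum of measures
$q_p$. Dominated convergence on $X_0\cap F$ and \eqref{eq:en} on $Z$ therefore
give
\begin{equation}\label{eq:beta}
\lambda\beta_n\to0,\qquad\text{and}\qquad
q_p\beta_n\to0\ \text{ whenever }q_pu<+\infty.
\end{equation}
Let $h_n:=\min\{H_n^+,(KH_n^+-Gs)^+\}$ and
$\gamma_n:=\sup_{X_0}h_n<+\infty$. By \eqref{eq:red},
$H_n^+\le h_n+\beta_n$. Since $K(x,\cdot)\le\lambda/\delta$, it follows that
\begin{equation}\label{eq:hn}
h_n\le(Kh_n-Gs)^++\delta^{-1}\lambda\beta_n.
\end{equation}

\emph{Step 3: $\gamma_n\to0$.} Otherwise, along a subsequence,
$\gamma_n\to\gamma\in(0,+\infty]$ and $f_n:=h_n/\gamma_n$ converges weakly in
$L^2(\lambda)$ to some $f:X_0\to[0,1]$. Since $h_n\le\Delta_n^+$,
Lemma~\ref{lm:slack} applies. Together with \eqref{eq:Lmass}, it gives
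$\kappa\Lambda1\le s/\gamma+\Lambda(1-f)$ on $X_0$. Applying $G$, we get
\[
Kf-Gs/\gamma\le(1-\kappa)K1\le1-\kappa.
\]
The measures $K(x,\cdot)$ have bounded densities with respect to $\lambda$, so
$Kf_n\to Kf$ pointwise. By \eqref{eq:beta} and \eqref{eq:hn},
$\limsup_nf_n\le1-\kappa$ pointwise on $X_0$. A second application of
\eqref{eq:hn} makes this bound uniform:
\[
1=\sup_{X_0}f_n\le\sup_{X_0}Kf_n+o(1)
\le1-\kappa+\delta^{-1}\lambda\big((f_n-1+\kappa)^+\big)+o(1).
\]
By bounded convergence, the right-hand side tends to $1-\kappa<1$. This is a
contradiction.

\emph{Step 4: conclusion.} We have proved that
\begin{equation}\label{eq:final}
\Delta_n^+\le\e+\gamma_n+\beta_n\quad\text{on }X_0,\qquad\gamma_n\to0.
\end{equation}
The subsequence and the policy $\phi$ do not depend on $\e$. Hence $u_n\to u$
on $X_0$. The inequalities defining equicontinuity at a state pass to the
limit, and (i) follows.

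By \eqref{eq:beta} and \eqref{eq:final}, $\limsup_nq_pu_n\le q_pu$ whenever
$q_pu<+\infty$. This inequality is trivial when $q_pu=+\infty$. Thus, for every
$p=(x,a)$,
\[
w+u(x)=\lim_n\,[w_n+u_n(x)]\le\limsup_n\,[c(p)+q_pu_n]\le c(p)+q_pu.
\]
Together with \eqref{eq:acoi}, this is \eqref{eq:acoe}. The remaining claims in
(ii) follow from (i) and Lemma~\ref{lm:limit}(ii).

If $F=\X$, then $Z=\emptyset$ and
$\beta_n\le\theta_n+(|w-w_n|+\theta_n)C_1(1+u)$. Statement (iii) follows from
Lemma~\ref{lm:limit}(iii) and from \eqref{eq:final} applied with $\e/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Let $\mu$ be the optimal invariant measure, and let $p_0$ be the given pair.
Every sequence $\a_n\uparrow1$ satisfies (\textbf{R}) with $F=\X$. Consider two
sequences satisfying \eqref{eq:sub}, and mark the functions associated with the
second one by primes. By the preceding proof, $u_n\to u$ and $u_n'\to u'$
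pointwise, and $\min u=\min u'=0$. It suffices to show that $u=u'$.

We form the decomposition \eqref{eq:kernels} for the first sequence from a
single neighborhood $V$ of $p_0$. This is possible because $\mu(V)>0$, so that
Lemma~\ref{lm:time} applies. For $\ell\in\R$, let $H_n:=u_n'-u-\ell$ on $X_0$,
$\rho_n:=|w-w_n'|\to0$, and $\theta_n:=\sup_SH_n^+$. By Lemma~\ref{lm:split},
\begin{equation}\label{eq:two}
H_n^+\le\rho_n+PH_n^+,\qquad
H_n^+\le\theta_n+(\rho_n+\theta_n)C_1(1+u)+KH_n^+.
\end{equation}

Suppose first that $p_0$ satisfies (a) or (b). Choose $V$ satisfying
\eqref{eq:first} for both sequences. Then $K=0$. The set $S$ is not empty,
since otherwise $T=P$ and $G1=+\infty$. Hence $I:=\inf_VQ$ is finite, and by
symmetry so is $I':=\inf_VQ'$. For $\ell=I'-I+\e$, \eqref{eq:first} and
\eqref{eq:infV} give $\theta_n\to0$. By \eqref{eq:two},
$u'\le u+I'-I+\e$ on $X_0$, and therefore on $\X$. By symmetry,
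$u\le u'+I-I'+\e$. Evaluating these inequalities at zeros of $u$ and of $u'$
gives $|I-I'|\le\e$. Thus $u'\le u+2\e$ and $u\le u'+2\e$ for every $\e>0$.

Now let $p_0$ satisfy (c), and choose $V$ of the second kind. Then $Y=X_0$,
$\theta_n=0$, $P=T+\Lambda$, and $K1=G(1-T1)=1$. Fix $x\in X_0$. The averages
$J^{-1}\sum_{j=1}^JK^j(x,\cdot)$ are dominated by $\lambda/\delta$, so their
densities have a weak limit point in $L^2(\lambda)$. It defines a probability
measure $\nu_x\le\lambda/\delta$ with $\nu_xK=\nu_x$. The measure $m:=\nu_xG$
is finite by Lemma~\ref{lm:split}(i), and
\[
mP=\nu_xGT+\nu_xK=(m-\nu_x)+\nu_x=m.
\]
Summing $c_\phi-w\le u-Tu-\Lambda u$ gives $G(c_\phi-w)\le u-Ku$, and hence
$m(c_\phi-w)\le0$. So the image of $m/|m|$ under $y\mapsto(y,\phi(y))$ is an
optimal invariant measure, and it equals $\mu$. Therefore the state marginal
$\bar\mu$ of $\mu$ is concentrated on $X_0$, it is invariant for $P$, and
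$\nu_x\ll\bar\mu$ for all $x\in X_0$. By symmetry, $u'$ is finite
$\bar\mu$-almost everywhere.

Let $\ell$ be a median of $u'-u$ under $\bar\mu$, and let
$\gamma_n:=\sup_{X_0}KH_n^+<+\infty$. Suppose that $\gamma_n$ is bounded away
from zero along a subsequence. Along it put $f_n:=H_n^+/\gamma_n$ and
$f:=\limsup_nf_n$. By \eqref{eq:two}, $f_n\le1+o(1)(1+u)$. So $0\le f\le1$, and
Fatou's lemma applied to \eqref{eq:two} gives $f\le Pf$ and $f\le Kf$.

The set $B:=\{f=0\}$ contains $\{x\in X_0:u'(x)-u(x)\le\ell\}$, so
$\bar\mu(B)\ge1/2$. Invariance gives $f=Pf$ $\bar\mu$-almost everywhere. Hence
$P(x,B)=1$ for $\bar\mu$-almost all $x\in B$, and the restrictions of $\bar\mu$
to $B$ and to its complement are invariant for $P$. By
Lemma~\ref{lm:limit}(ii), the integrals of $c_\phi-w$ with respect to these
restrictions are nonnegative. Their sum is zero, so both vanish. Thus $\mu$
conditioned on $B\times\A$ is an optimal invariant measure, and uniqueness
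gives $\bar\mu(B)=1$.

Now $f\le Kf$ implies $f(x)\le\nu_xf=0$ for all $x\in X_0$. By bounded
convergence, $1=\sup Kf_n\le\delta^{-1}\lambda f_n\to0$, which is impossible.
Therefore $\gamma_n\to0$, and \eqref{eq:two} gives $u'\le u+\ell$ on $\X$.
Since $-\ell$ is a median of $u-u'$, symmetry gives $u\le u'-\ell$. Both
functions have minimum $0$, so $\ell=0$.
\end{proof}

In the next two examples, $\X$ and $\A$ are compact and Assumptions
(\textbf{W*}) and (\textbf{B}) hold. The first one is a compact variant of the
example of Cavazos-Cadena~\cite{CC}. It shows that Corollary~\ref{cor:nm} needs
a regular pair for \emph{each} optimal invariant measure. It also shows that
equicontinuity in (a) cannot be replaced with lower semi-equicontinuity.

\begin{example}
Let $\X=\{0,1,\ldots,\infty\}$ be the one-point compactification of the
nonnegative integers, and let $\A=\{0,1\}$. Action $0$ costs $1$. It moves $i$
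to $i-1$ for $1\le i<\infty$ and leaves $0$ and $\infty$ fixed. At state $0$,
action $1$ costs $0$ and leads to $j\in\{1,2,\ldots\}$ with probability $r_j$,
where $\sum_jjr_j=+\infty$. At all other states, action $1$ leads to $0$; it
costs $1$ at $\infty$ and $+\infty$ at $1,2,\ldots\,$.

With $b_\a:=(1-\sum_jr_j\a^{j+1})^{-1}$, the discounted optimality equation
gives
\[
m_\a=v_\a(0)=\frac1{1-\a}-b_\a,\qquad u_\a(i)=(1-\a^i)b_\a,\qquad
u_\a(\infty)=(1-\a)b_\a.
\]
We have $(1-\a)b_\a\le1$ and $(1-\a)b_\a\to0$. So Assumption (\textbf{B}) holds
and $w=1$. The functions $u_\a$ are lower semi-equicontinuous everywhere, since
$u_\a(i)\ge u_\a(\infty)$ for $i\ge1$. Every pair except $(\infty,0)$ satisfies
(c). The point masses at $(0,0)$ and at $(\infty,0)$ are optimal invariant
measures. A real-valued solution $h$ of the ACOE would satisfy $h(i)=h(i-1)$
for $1\le i<\infty$. Action $1$ at state $0$ would then give $1+h(0)\le h(0)$.
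So there is no such solution.
\end{example}

The second example shows that uniform boundedness of $u_\a$, even with a unique
optimal invariant measure, is not a substitute for a regular pair.

\begin{example}
Let $\X$ consist of the circle $\R/\mathbb Z$ and an isolated point $*$. Fix an
irrational $\xi$ and integers $j_i\ge0$ such that $-j_i\xi\to\xi$ on the
circle. Let $\A:=\{\xi\}\cup\{-j_i\xi:i\ge1\}$. Each action moves a point $x$
of the circle to $x+\xi$, and action $a$ moves $*$ to the point $a$. Let
\[
c(x,a):=1-\I_{\{x=0\}}+\operatorname{dist}(a,\xi).
\]
No trajectory visits $0$ twice, so $0\le u_\a\le1$ and $w=1$. The only optimal
invariant measure is the product of Lebesgue measure and the point mass at
$\xi$. If a real-valued function $h$ solves the ACOE on the circle, then
$h(x)=h(x+\xi)-\I_{\{x=0\}}$. So $h(-j\xi)=h(\xi)-1$ for all $j\ge0$. Thus
$c(*,a)+h(a)$ equals $h(\xi)+1$ for $a=\xi$ and
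$h(\xi)+\operatorname{dist}(a,\xi)$ for $a\ne\xi$. Its infimum over $a$ is not
attained.
\end{example}

\section{Inventory control problem}\label{sec:inv}

Consider a periodic-review system with $d$ commodities, backorders, and zero
lead times. Here $\X=\R^d$, $\A=[0,\infty)^d$, and
\[
x_{t+1}=x_t+a_t-D_{t+1},\qquad c(x,a)=\omega(a)+L(x+a).
\]
The data satisfy the following conditions.
\begin{enumerate}
\item The demands $D_1,D_2,\ldots$ are independent copies of a random vector
$D$, whose components are nonnegative and have finite positive means.
\item The ordering cost $\omega\ge0$ is lower semicontinuous,
$\sup_a\omega(a)/(1+|a|)<+\infty$, and $\omega(a)\to+\infty$ as
$|a|\to\infty$.
\item The expected holding and backorder cost $L\ge0$ is lower semicontinuous
and bounded on bounded sets, and $L(y)\to+\infty$ as $|y|\to\infty$.
\end{enumerate}
The problem with real inventory levels in \cite[Section 4]{FL} is the case in
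which $d=1$, $\omega$ is a setup cost plus a linear cost, and $L$ is convex.
The ACOE is derived there from the optimality of $(s,S)$ policies, and
\cite{FL2} extends it to quasiconvex costs. The proof below uses no structure
of optimal policies.

\begin{theorem}\label{thm:inv}
Suppose that either
\begin{enumerate}[(I)]
\item $d=1$ and $\omega$ is continuous on $(0,\infty)$, or
\item the distribution of $D$ is not singular with respect to Lebesgue measure
on $\R^d$.
\end{enumerate}
Then each sequence $\a_n\uparrow1$ has a subsequence along which $u_{\a_n}$
converges pointwise to a real-valued function $\tu$ satisfying
\[
w+\tu(x)=\min_{a\in\A}\big[\omega(a)+L(x+a)+\E\,\tu(x+a-D)\big],
\qquad x\in\R^d,
\]
and an average-cost optimal stationary policy attains the minimum. If (I) holds
and $L$ is continuous, then $\tu$ is continuous and the convergence is uniform
on compact sets.
\end{theorem}

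We first verify the standing assumptions.

\begin{lemma}\label{lm:inv}
The function $c$ is inf-compact, and Assumptions (\textbf{W*}) and (\textbf{B})
hold. For each $r\in\R$ there is a constant $C_r$ such that
$u_\a(x)\le C_r(1+|x|)$ for all $\a\in[0,1)$ and all $x$ whose coordinates do
not exceed $r$.
\end{lemma}

\begin{proof}
The level sets of $c$ are closed and bounded, and $q$ is weakly continuous by
bounded convergence. Consider the policy that starts at $0$ and reorders each
period's demand. Its expected one-step costs are bounded. Hence $w<+\infty$ and
$\sup_\a w_\a<+\infty$.

Choose $z_\a$ with $u_\a(z_\a)\le1$, let $a_\a$ minimize $Q_\a(z_\a,\cdot)$,
and put $y_\a:=z_\a+a_\a$. Since $c(z_\a,a_\a)\le w_\a+1$, the points $y_\a$
form a bounded set. Also,
\[
L(y_\a)+\a\E v_\a(y_\a-D)\le v_\a(z_\a)\le m_\a+1.
\]
Starting from $x$, order $a_t=(y_\a-x_t)^+$ coordinatewise. Then
$x_t+a_t=\max\{x-D_1-\dots-D_t,\,y_\a\}$. These levels stay in a bounded set
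that depends only on $r$, and $a_t\le D_t$ for $t\ge1$. Let $\sigma$ be the
first $t$ with $x_t+a_t=y_\a$. The components of $D$ have positive means, so
$\E\sigma$ is bounded by a constant that depends only on $r$. Switching to a
discount-optimal policy after time $\sigma$ gives
\[
v_\a(x)\le\E\Big[\sum_{t\le\sigma}\omega(a_t)
+\sum_{t<\sigma}L(x_t+a_t)\Big]+m_\a+1.
\]
The required bound follows from the linear growth of $\omega$ and Wald's
identity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inv}]
In case (II), let $g$ be the density of the absolutely continuous part of the
distribution of $D$. Translations are continuous in $L^1(\R^d)$. So, as
$(x,a)\to(z,a_0)$,
\[
|q_{(x,a)}\wedge q_{(z,a_0)}|\ge\int\min\{g(x+a-y),\,g(z+a_0-y)\}\,dy
\to\int g(y)\,dy>0.
\]
Thus every pair satisfies (c).

In case (I), every pair $(z,a_0)$ with $a_0>0$ satisfies (b). Indeed, for
$(x,a)$ and $(y,b)$ near this pair, the action $b':=y+b-x$ is near $a_0$ and
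gives $x+b'=y+b$, and $\omega$ is continuous at $a_0$. Every invariant measure
charges the set $\{a>0\}$. Otherwise there would be a random variable $x_0$
with the same distribution as $x_0-D_1$, although
$\E\arctan(x_0-D_1)<\E\arctan x_0$. So the support of every invariant measure
contains a regular pair.

In both cases, the first assertion follows from Lemma~\ref{lm:inv} and
Corollary~\ref{cor:nm}.

Now let (I) hold and let $L$ be continuous. Use the subsequence \eqref{eq:sub}
and the policy $\phi$ from Lemma~\ref{lm:limit}. Put
\[
\bar u(x):=\limsup_{n\to\infty,\ y\to x}u_n(y),\qquad\Delta:=\bar u-u\ge0.
\]
If $\phi(x)>0$, then $(x,\phi(x))$ satisfies (b). By \eqref{eq:first} and
\eqref{eq:infV}, $\bar u(x)\le Q(x,\phi(x))+\e=u(x)+\e$ for each $\e>0$. So
$\Delta(x)=0$. If $\phi(x)=0$, take the upper limit in the inequality
$w_n+u_n(y)\le c(y,0)+\E u_n(y-D)$. Lemma~\ref{lm:inv} and Fatou's lemma give
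$w+\bar u(x)\le c(x,0)+\E\bar u(x-D)$. Subtracting \eqref{eq:acoe}, we get
$\Delta(x)\le\E\Delta(x-D)$.

Start the policy $\phi$ at $x$, and let $\tau$ be the time of its first
positive order. By \eqref{eq:acoe},
$\E\sum_{t<\min\{\tau,J\}}(L(x_t)-w)\le u(x)$ for each $J$. We have
$L-w\ge1-(w+1)\I_{\{L\le w+1\}}$, and the random walk $x-D_1-\dots-D_t$ spends
a finite expected time in the bounded set $\{L\le w+1\}$. Hence
$\E\tau<+\infty$. Iterating the inequality for $\Delta$ and using
Lemma~\ref{lm:inv} with $r=x+1$, we obtain
\[
\Delta(x)\le\E\big[\Delta(x_J)\I_{\{\tau>J\}}\big]
\le C_r\,\E\big[(1+|x|+D_1+\dots+D_\tau)\I_{\{\tau>J\}}\big].
\]
By Wald's identity and dominated convergence, the right-hand side tends to $0$
as $J\to\infty$. Thus $\bar u=u$. Since $\bar u$ is upper semicontinuous, $u$
is continuous. Moreover, $u_{n_j}(y_j)\to u(x)$ whenever $n_j\to\infty$ and
$y_j\to x$, so the convergence is uniform on compact sets.
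\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AB} A.~Arapostathis and V.~S.~Borkar. Average cost optimal control
under weak ergodicity hypotheses: relative value iterations. arXiv:1902.01048.

\bibitem{CC} R.~Cavazos-Cadena. A counterexample on the optimality equation in
Markov decision chains with the average cost criterion. \emph{Systems Control
Lett.} 16 (1991), 387--392.

\bibitem{CD} O.~L.~V.~Costa and F.~Dufour. Average control of Markov decision
processes with Feller transition probabilities and general action space.
\emph{J. Math. Anal. Appl.} 396 (2012), 58--69.

\bibitem{DM} G.~Dal Maso. \emph{An Introduction to $\Gamma$-Convergence}.
Birkh\"auser, Boston, 1993.

\bibitem{DFIZ} A.~Davini, A.~Fathi, R.~Iturriaga, and M.~Zavidovique.
Convergence of the solutions of the discounted Hamilton--Jacobi equation.
\emph{Invent. Math.} 206 (2016), 29--55.

\bibitem{FKL} E.~A.~Feinberg, P.~O.~Kasyanov, and Y.~Liang. Fatou's lemma in
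its classical form and Lebesgue's convergence theorems for varying measures
with applications to Markov decision processes. \emph{Theory Probab. Appl.} 65
(2020), 270--291. Numbering as in arXiv:1902.01525.

\bibitem{FKP} E.~A.~Feinberg, P.~O.~Kasyanov, and L.~S.~Paliichuk. Average-cost
MDPs with infinite state and action sets: new sufficient conditions for
optimality inequalities and equations. arXiv:2412.01594.

\bibitem{FKZ12} E.~A.~Feinberg, P.~O.~Kasyanov, and N.~V.~Zadoianchuk. Average
cost Markov decision processes with weakly continuous transition probabilities.
\emph{Math. Oper. Res.} 37 (2012), 591--607.

\bibitem{FKZ13} E.~A.~Feinberg, P.~O.~Kasyanov, and N.~V.~Zadoianchuk. Berge's
theorem for noncompact image sets. \emph{J. Math. Anal. Appl.} 397 (2013),
255--259.

\bibitem{FL} E.~A.~Feinberg and Y.~Liang. On the optimality equation for
average cost Markov decision processes and its validity for inventory control.
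arXiv:1609.08252.

\bibitem{FL2} E.~A.~Feinberg and Y.~Liang. Stochastic setup-cost inventory
model with backorders and quasiconvex cost functions. arXiv:1705.06814.

\bibitem{HL} O.~Hern\'andez-Lerma and J.~B.~Lasserre. \emph{Discrete-Time
Markov Control Processes: Basic Optimality Criteria}. Springer, New York, 1996.

\bibitem{JN} A.~Ja\'skiewicz and A.~S.~Nowak. On the optimality equation for
average cost Markov control processes with Feller transition probabilities.
\emph{J. Math. Anal. Appl.} 316 (2006), 495--509.

\bibitem{Num} E.~Nummelin. A splitting technique for Harris recurrent Markov
chains. \emph{Z. Wahrsch. Verw. Gebiete} 43 (1978), 309--318.

\bibitem{Sch} M.~Sch\"al. Average optimality in dynamic programming with
general state space. \emph{Math. Oper. Res.} 18 (1993), 163--172.

\bibitem{Sen} L.~I.~Sennott. \emph{Stochastic Dynamic Programming and the
Control of Queueing Systems}. Wiley, New York, 1999.

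\bibitem{VA} \'O.~Vega-Amaya. Solutions of the average cost optimality equation
for Markov decision processes with weakly continuous kernel: the fixed-point
approach revisited. \emph{J. Math. Anal. Appl.} 464 (2018), 152--163.
\end{thebibliography}
\end{document}
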